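\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IH}{\mathbb{H}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{\textbf{On the Convergence of the Bregman Proximal Point Algorithm on Hadamard Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} \textit{We study the proximal point algorithm generated on a Hadamard manifold $M$ by the Bregman distance
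$$D_h(x,y):=h(x)-h(y)-\langle\grad h(y),\exp_y^{-1}x\rangle .$$
We prove that its Euclidean convergence theorem holds on $M$ if and only if $M$ is flat: every other Hadamard manifold carries smooth convex data for which the iterates accumulate along a whole arc. On the manifold of positive definite $2\times2$ matrices, even the objective values can converge to a non-optimal limit, with $h$ smooth and strongly convex and the minimum attained. On the positive side, for quasi-convex objectives on any Hadamard manifold, the iterates have finite length as soon as they have one cluster point near which $h$ has a continuous positive definite Hessian.}

\bigskip
\noindent\textbf{Keywords.} \textit{Hadamard manifold; Bregman distance; proximal point algorithm; parallel transport; convex function; quasi-convex function}

\section{Introduction}

Let $M$ be a Hadamard manifold and let $h:M\to\IR$ be a Bregman function (see Definition \ref{def}). The associated Bregman distance is
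\begin{equation}\label{D}
D_h(x,y):=h(x)-h(y)-\langle\grad h(y),\exp_y^{-1}x\rangle\quad\mbox{for any }x,y\in M.
\end{equation}
Given an objective $f$, a point $x^0\in M$ and parameters $\lambda_k>0$, the Bregman proximal point algorithm selects
\begin{equation}\label{alg}
x^k\in\argmin_{x\in M}\{f(x)+\lambda_kD_h(x,x^{k-1})\}\quad\mbox{for each }k\ge1.
\end{equation}
Put $\sigma_k:=\sum_{j=1}^k\lambda_j^{-1}$. Suppose that $f$ is proper, lower semicontinuous and convex, that it attains its minimum, and that $\sigma_k\to\infty$. For $M=\IR^n$, the following assertions are classical \cite{CZ,CT}.

{\bf(a)} $\{x^k\}$ converges to a minimizer of $f$.

{\bf(b)} $f(x^k)\to\min f$, and indeed $f(x^k)-\min f=O(1/\sigma_k)$.

\noindent Papa Quiroz and Oliveira \cite{PO} introduced \eqref{alg} on Hadamard manifolds and asserted its convergence to a minimizer; see also \cite{P}. Their argument treats $x\mapsto\langle u,\exp_y^{-1}x\rangle$ as a linear affine function whose gradient is the parallel transport of $u$. Wang, Li and Yao \cite{WLY} showed that both properties fail on the Poincar\'e plane, and Krist\'aly et al.\ \cite{KLLN} showed that all these functions are affine only on Euclidean spaces. These results invalidate the proof but do not decide whether the conclusion is true. One could expect it to be true, since the proximal point algorithm with the squared Riemannian distance does converge on every Hadamard manifold \cite{FO}. Recent works avoid the difficulty, either by assuming that an auxiliary set is convex \cite{SR}, or by proposing to replace the last term in \eqref{D} with a Busemann function \cite{FGLNZ}. To our knowledge, the following problems have remained open.

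{\bf Problem 1} On which Hadamard manifolds is {\bf(a)} true?

{\bf Problem 2} Is {\bf(b)} true, at least when $h$ is smooth and strongly convex?

{\bf Problem 3} Which hypotheses restore {\bf(a)} and {\bf(b)} on all Hadamard manifolds?

Our first aim is to settle Problem 1. We show that {\bf(a)} fails on \emph{every} non-flat Hadamard manifold, for $C^\infty$ data, a compact solution set and an open set of initial points (Theorem \ref{main}). The cause is geometric. According to \cite[Theorem 3.1]{WLY}, affine functions are characterized by having a parallel gradient. We find that, wherever the curvature is nonzero, a \emph{strictly convex} function can have a gradient that is parallel along a non-geodesic arc. Arbitrarily small forces then move the iterates back and forth along this arc.

Our second aim is to answer Problem 2 in the negative. An explicit real analytic example on the Poincar\'e plane $\IH$ shows that the iterates can be unbounded and that the rate in {\bf(b)} can fail. On $\IH\times\IR$, the values $f(x^k)$ can even converge to a number larger than $\min f$ (Theorem \ref{stall}). Non-convergent Bregman iterations in the Euclidean plane were constructed by Bolte and Pauwels \cite{BP}, from whom we borrow the idea of slowly oscillating sub-level sets. Their example depends on the behavior of $h$ at the boundary of its domain. Our functions $h$ are smooth on all of $M$, a setting in which no Euclidean counterexample exists.

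Finally, we answer Problem 3 for $C^2$ Bregman functions by showing that these are the only two ways in which convergence can fail. A non-convergent sequence either leaves every compact set or has all its cluster points in the set where $\Hess h$ is singular (Theorem \ref{pos} and Corollary \ref{cor}). The proof adapts the mean width method for self-contracted curves \cite{MP,DDDL,DDDR,DDD}.

Section 2 contains the notation and two lemmas. Problems 1, 2 and 3 are treated in Sections 3, 4 and 5, respectively.

\section{Notation, basic notions and preliminary lemmas}

We refer to \cite{Sakai} for Riemannian geometry. Throughout, $M$ is an $n$-dimensional Hadamard manifold with distance $\dd$, connection $\nabla$ and curvature tensor $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$. We regard a Hessian as a bilinear form or as a self-adjoint operator, as convenient. For any $o\in M$, the function $\frac12\dd^2(\cdot,o)$ is smooth and its Hessian is at least $I$. In a chart, points are identified with their coordinates, $|\cdot|$ is the Euclidean norm, and $\partial f$ is the vector of partial derivatives. We write $a\asymp b$ if $a/b$ lies between two positive constants. We also fix a smooth convex function $\chi:\IR\to\IR$ with
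$$\chi(t)=\max\{t,0\}\quad\mbox{for }|t|\ge1 .$$
Note that $\chi(t)\ge\max\{t,0\}$ and $0\le\chi'\le1$.

\begin{definition}\label{def}
A strictly convex $C^1$ function $h:M\to\IR$ is a Bregman function (with zone $M$) if $D_h(\cdot,x)$ and $D_h(x,\cdot)$ have bounded sub-level sets for each $x\in M$.
\end{definition}

The two sequential conditions usually included in the definition are automatic for the zone $M$, because $D_h$ is continuous and vanishes only on the diagonal. Although $D_h(\cdot,y)$ need not be convex, one has
\begin{equation}\label{ray}
D_h(\exp_ytv,y)=h(\exp_ytv)-h(y)-t\langle\grad h(y),v\rangle .
\end{equation}
Hence it is convex and nondecreasing along every geodesic ray issuing from $y$. If $h$ is $C^2$ near $y$, then \eqref{ray} also shows that, in any chart, the first partial derivatives of $D_h(\cdot,y)$ vanish at $y$ and the second ones form the matrix of $\Hess h(y)$.

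\begin{lemma}\label{ext}
Let $g$ be smooth with $\Hess g\ge0$ near $o\in M$. For all small $r>0$, there is a smooth function on $M$ that equals $g$ on the closed ball $\overline{\IB}(o,r)$, and whose Hessian is positive definite outside this ball and at least $I$ outside $\IB(o,2r)$.
\end{lemma}

\begin{proof}
Let $\phi$ be a cut-off function equal to $1$ on $\IB(o,2r)$ and supported in $\IB(o,3r)$. Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,r^2]$ and $\psi'>0$ on $(r^2,\infty)$. Since $\Hess\psi(\dd^2(\cdot,o))\ge2\psi'(\dd^2(\cdot,o))I$, the function $\phi g+A\psi(\dd^2(\cdot,o))$ works for large $A$.
\end{proof}

The next lemma shows that a short step of \eqref{alg} is uniquely determined and follows the Hessian gradient flow (see \cite{ABB} for this flow in $\IR^n$).

\begin{lemma}\label{step}
Let $K$ be a compact subset of a chart. There is $\varepsilon_0>0$ with the following property. Let $x\in K$ and $0<\varepsilon\le\varepsilon_0$, and let $h$ and $F$ be smooth convex functions on $M$. Suppose that the matrix $H$ of $\Hess h(x)$ satisfies $H\ge\varepsilon I$, and that on $\{z:|z-x|\le\varepsilon\}$ the partial derivatives of $h$ of orders $1,2,3$ are bounded by $\varepsilon^{-1}$ and those of $F$ of orders $1,2$ by $\varepsilon^6$. Then $F+D_h(\cdot,x)$ has a unique minimizer $x^+$ on $M$, and
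\begin{equation}\label{stepf}
|x^+-x+H^{-1}\partial F(x)|\le\varepsilon|\partial F(x)|.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Phi:=F+D_h(\cdot,x)$. The third partial derivatives of $D_h(\cdot,x)$ are $O(\varepsilon^{-1})$, uniformly for $x\in K$. Thus, for small $\varepsilon$, the matrix of second partial derivatives of $\Phi$ is at least $\frac\varepsilon2I$ on $B:=\{z:|z-x|\le\varepsilon^3\}$. As $\partial\Phi(x)=\partial F(x)=O(\varepsilon^6)$, we get $\Phi>\Phi(x)$ on the boundary of $B$. The same inequality holds outside $B$, because $\Phi$ is convex along rays from $x$. Hence $\Phi$ has a unique minimizer $x^+$, it is interior to $B$, and $\Delta:=x^+-x$ satisfies $|\Delta|\le2|\partial F(x)|/\varepsilon$. Expanding $\partial\Phi(x^+)=0$ gives
$$\partial F(x)+H\Delta=O(\varepsilon^6|\Delta|+\varepsilon^{-1}|\Delta|^2)=O(\varepsilon^3|\partial F(x)|).$$
Multiplication by $H^{-1}$ yields \eqref{stepf}.
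\end{proof}

In Sections 3 and 4, we fix an arbitrary $\underline\lambda>0$ and consider parameters such that
\begin{equation}\label{par}
\lambda_k\ge\underline\lambda\ \mbox{ for all }k\quad\mbox{and}\quad\sigma_k\to\infty .
\end{equation}
The functions constructed there do not depend on $\underline\lambda$. When discussing a single step, we write $\tau:=1/\lambda_k$ and denote the increment of a quantity by $\Delta$.

\section{Parallel gradients and a characterization of flat Hadamard manifolds}

A strictly convex differentiable function on $\IR^n$ has an injective gradient, so its gradient is not parallel along any nonconstant curve. We first show that this property is lost on every non-flat Hadamard manifold.

\begin{proposition}\label{kernel}
Suppose that $R\neq0$ at $o\in M$. There exist a smooth Bregman function $h$ and an arc $\Gamma$ through $o$, with unit tangent $T$ and $N:=\nabla_TT\ne0$, such that the following assertions hold near $o$.

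{\rm(i)} Along $\Gamma$, $\grad h$ is parallel and $\Hess h$ is the orthogonal projection onto $T^\perp$.

{\rm(ii)} The least eigenvalue $\mu$ of $\Hess h$ satisfies $\mu\asymp\dd^2(\cdot,\Gamma)$.
\end{proposition}

\begin{proof}
Choose $p_0,T_0\in T_oM$ with $\|T_0\|=1$ and $R(p_0,T_0)T_0\neq0$. Let the curve $\gamma$, with $T:=\dot\gamma$, and the field $p$ along it solve
\begin{equation}\label{ode}
\nabla_TT=-R(p,T)T,\qquad\nabla_Tp=0,
\end{equation}
with initial data $(o,T_0,p_0)$. Then $N\perp T$, so $\|T\|=1$. Let $\Gamma$ be a short embedded arc of $\gamma$ through $o$ on which $N\neq0$. Points near $o$ can be written uniquely as $x=\exp_{\gamma(t)}v$ with $v\perp T(t)$ small. Set
$$g(x):=\int_0^t\langle p,T\rangle+\langle p(t),v\rangle+\tfrac12\|v\|^2\quad\mbox{and}\quad c(x):=-\langle N(t),v\rangle\|v\|^2 .$$
On $\Gamma$ we have $\grad g=p$, so $H:=\Hess g$ satisfies $HT=\nabla_Tp=0$. Differentiation along normal geodesics shows that $H$ is the identity on $T^\perp$. Hence, near $o$, the least eigenvalue $\mu_0$ of $H$ is simple and smooth, and it has a smooth unit eigenvector field $E_0$ with $E_0=T$ on $\Gamma$.

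We claim that $\mu_0=O(\|v\|^2)$. Differentiating $HT=0$ along $\Gamma$ gives $(\nabla_TH)T=-HN=-N$. For any vector $W$ at a point of $\Gamma$, the Ricci identity $(\nabla_WH)T-(\nabla_TH)W=R(W,T)p$ and \eqref{ode} yield
$$W\mu_0=\langle(\nabla_WH)T,T\rangle=\langle W,(\nabla_TH)T\rangle+\langle R(W,T)p,T\rangle=-\langle W,N\rangle-\langle R(p,T)T,W\rangle=0 .$$
Since $\mu_0=0$ on $\Gamma$, the claim follows.

Next, $c$ vanishes to third order on $\Gamma$. So do $E_0c$ and $E_0E_0c$, because $E_0$ is tangent to $\Gamma$. Therefore $\Hess c=O(\|v\|)$, $\Hess c(\cdot,E_0)=O(\|v\|^2)$, and
$$\Hess c(E_0,E_0)=E_0E_0c-(\nabla_{E_0}E_0)c=\|N\|^2\|v\|^2+2\langle N,v\rangle^2+O(\|v\|^3).$$
Fix $A>0$ so large that $\mu_0+A\|N\|^2\|v\|^2\ge3\|v\|^2$ near $o$. On a smaller neighborhood, for $X=aE_0+Y$ with $Y\perp E_0$, we obtain
$$\Hess(g+Ac)(X,X)\ge2a^2\|v\|^2-C\|v\|^2|a|\|Y\|+\tfrac12\|Y\|^2\ge\|v\|^2\|X\|^2 .$$
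Also $\Hess(g+Ac)(E_0,E_0)=O(\|v\|^2)$. Thus $g+Ac$ satisfies (i) and (ii).

Let $h$ be the extension of $g+Ac$ given by Lemma \ref{ext}. Its Hessian is positive definite off $\Gamma$, and $\Gamma$ contains no geodesic segment. Hence $h$ is strictly convex. A unit speed geodesic spends time at most $4r$ in $\IB(o,2r)$, so \eqref{ray} gives $D_h(x,y)\ge\frac12(\dd(x,y)-4r)^2$ whenever $\dd(x,y)\ge4r$. Therefore $h$ is a Bregman function.
\end{proof}

\begin{theorem}\label{main}
Suppose that $M$ is not flat. There exist a smooth Bregman function $h$, a smooth convex function $f:M\to\IR$ with a nonempty compact set of minimizers, and a nonempty open set $\mathcal R\subset M$ with the following property. For any $x^0\in\mathcal R$ and any parameters satisfying \eqref{par}, the sequence \eqref{alg} is uniquely determined, and its set of cluster points contains a nontrivial arc.
\end{theorem}

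\begin{proof}
Take $o,h,\Gamma,\mu$ from Proposition \ref{kernel}. We divide the proof into four steps.

\emph{Step 1: coordinates.} Near $o$, let $E$ be the smooth unit eigenvector field of $\Hess h$ for $\mu$, with $E=T$ on $\Gamma$. Choose flow-box coordinates $(s,u,w)\in\IR\times\IR\times\IR^{n-2}$ centered at $o$ such that $E=\partial_s$, the coordinate vectors are orthonormal at $o$, and $\partial_u=-N/\|N\|$ at $o$. (If $n=2$, then $w$ is absent.) Near $o$ we have $\Gamma=\{u=0,\,w=0\}$, and $\Hess u(T,T)=-Nu=\|N\|>0$ at $o$. Replacing $u$ by $u+B(u^2+|w|^2)$ with $B$ large preserves these properties and makes $\Hess u(o)$ positive definite. Off $\Gamma$, the inverse of the matrix $H$ of $\Hess h$ is
\begin{equation}\label{inv}
H^{-1}=\mu^{-1}\partial_s\otimes\partial_s+Q,
\end{equation}
where $Q$, the inverse of the Hessian on $E^\perp$, is smooth near $o$ and $Q(o)={\rm diag}(0,1,\dots,1)$.

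By Lemma \ref{ext}, extend $u$ to $M$ so that $\Hess u\ge c_0I$ for some $c_0>0$. Extend $s$ and $w$ smoothly with compact support, and shrink the chart so that the extensions agree with the coordinates on it.

\emph{Step 2: the objective.} For $0<\theta\le\frac12$, $\beta:=\theta/6$, $0<b\le\frac1{20}$ and $0<t\le t_0\le\frac13$, put
$$\varphi(t):=2b\sin\log\log\tfrac1t,\qquad g_t:=u+\theta\sqrt{\beta^2t^2+|w|^2}+t\,(s-\varphi(t))^2 .$$
The square root is a convex, $1$-Lipschitz function of $w\in\IR^{n-2}$. Hence $\Hess g_t\ge(c_0-C\theta-Ct)I$ on $M$, with $C$ independent of $\theta,b,t$. Fix $\theta$ and $t_0$ so that every $g_t$ is convex. Then fix $b$ so small that the box $\{|s|,|u|,|w|\le4b\}$ lies in the chart and $\|Q-Q(o)\|\le\beta/16$ on it. Define
$$f(x):=\int_0^{t_0}e^{-1/t}\,\chi\Big(\frac{g_t(x)}t-3\Big)\,\dd t\quad\mbox{for any }x\in M.$$
This function is convex and nonnegative. It is smooth, since each derivative of $\chi(g_t/t-3)$ is locally bounded by a power of $1/t$. Moreover, $f(o)=0$, and $f>0$ outside the compact set $\{u\le0\}$. So the set of minimizers is nonempty and compact. For a small $u_0>0$, let
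$$\mathcal R:=\{(s,u,w):\ 0<u<u_0,\ |w|<\beta u,\ |s-\varphi(u)|<b\}.$$
All estimates below are uniform on $\mathcal R$ as $u\to0$.

\emph{Step 3: one iteration.} Let $x=(s,u,w)\in\mathcal R$. Then $u\le g_t(x)\le(9u+t)/8$. The functions $g_t$ are uniformly Lipschitz near $o$, so only $t\le u$ contributes to $f$ on the coordinate ball of radius $u^3$ about $x$. On this ball, the first and second derivatives of $f$ are therefore $O(u^j)$ for every $j$. Consider the measure $\dd\nu:=t^{-1}e^{-1/t}\chi'(g_t(x)/t-3)\,\dd t$ on $(0,u]$, and let $m$ be its mass. At $x$ we have
\begin{equation}\label{df}
\partial_uf=m,\qquad\partial_wf=\kappa w,\qquad\partial_sf=2\int t\,(s-\varphi(t))\,\dd\nu,
\end{equation}
where $\kappa:=\theta\int(\beta^2t^2+|w|^2)^{-1/2}\dd\nu$. In particular, $\kappa|w|\le\theta m$ and $|\partial f|\le2m$. On $(0,u/4]$, the density of $\nu$ is the increasing function $t^{-1}e^{-1/t}$. Thus $\nu((0,u/8])\le m/2$, and
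\begin{equation}\label{mass}
m\ge\int_0^{u/4}t^{-1}e^{-1/t}\dd t,\qquad\int t\,\dd\nu\ge\frac{um}{16}.
\end{equation}
Since $\mu\asymp u^2$ on $\mathcal R$, Lemma \ref{step} applies with $F=\tau f$ and $\varepsilon=u^3$ when $u_0$ is small. Hence the next iterate is unique and, by \eqref{inv} and \eqref{df},
\begin{equation}\label{inc}
(\Delta s,\Delta u,\Delta w)=-\tau\big[(\mu^{-1}\partial_sf,\ m,\ \kappa w)+e\big]\quad\mbox{with }|e|\le\beta m/4 .
\end{equation}
In particular, the step has length at most $u^2$, and
\begin{equation}\label{du}
-\tfrac32\tau m\le\Delta u\le-\tfrac12\tau m .
\end{equation}

\emph{Step 4: invariance of $\mathcal R$.} The inequalities $0<u<u_0$ are clearly preserved. If $|w|\le\beta u/2$, the inequality $|w|<\beta u$ is preserved because the step is short. If $|w|>\beta u/2$, then $\kappa|w|\ge\theta m/\sqrt5\ge2\beta m$ and $\tau\kappa<1$. By \eqref{inc} and \eqref{du},
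$$|w+\Delta w|\le|w|-\tfrac74\beta\tau m<\beta(u+\Delta u).$$
Now put $\zeta:=s-\varphi(u)$. Since $|\varphi'(t)|\le2b/(t\log\frac1t)$, we have
$$\Delta\varphi(u)=o(\tau m/u)\quad\mbox{and}\quad\sup_{0<t\le u}t\,|\varphi(t)-\varphi(u)|=o(u).$$
Thus $|\Delta\zeta|<b/2$, which settles the case $|\zeta|\le b/2$. If $|\zeta|>b/2$, then \eqref{df} and \eqref{mass} give ${\rm sgn}(\zeta)\,\partial_sf\ge bum/32$. As $\mu=O(u^2)$, it follows from \eqref{inc} that ${\rm sgn}(\zeta)\,\Delta s\le-c_1\tau m/u$ for a constant $c_1>0$. So $|\zeta|$ decreases. This proves that $\mathcal R$ is invariant.

Write $x^k=(s_k,u_k,w_k)$. By \eqref{mass}, \eqref{du} and $\sigma_k\to\infty$, we get $u_k\downarrow0$, and hence $w_k\to0$. Since $u_{k+1}/u_k\to1$, the upper and lower limits of $\varphi(u_k)$ are $2b$ and $-2b$. Consequently, $\limsup s_k\ge b$ and $\liminf s_k\le-b$. The steps tend to zero, so every point $(s,0,0)$ with $|s|\le b$ is a cluster point.
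\end{proof}

We can now answer Problem 1.

\begin{corollary}\label{char}
For a Hadamard manifold $M$, the following assertions are equivalent.

{\rm(i)} $M$ is isometric to $\IR^n$.

{\rm(ii)} Assertion {\bf(a)} holds for every Bregman function and all $f$, $x^0$ and $\{\lambda_k\}$ as in Section 1.

{\rm(iii)} Every sequence \eqref{alg} with $\lambda_k\equiv1$ converges, whenever $h$ is a smooth Bregman function and $f$ is smooth and convex with a nonempty compact set of minimizers.

{\rm(iv)} No smooth strictly convex function on $M$ has a gradient that is parallel along a nonconstant smooth curve.
\end{corollary}

\begin{proof}
In $\IR^n$, the three-point inequality of \cite{CT} reads
$$\lambda_k^{-1}(f(x^k)-f(z))\le D_h(z,x^{k-1})-D_h(z,x^k).$$
Taking for $z$ a minimizer shows that $\{x^k\}$ is bounded and that the nonincreasing values $f(x^k)$ tend to $\min f$. Taking for $z$ a cluster point then shows that $\{x^k\}$ converges. Thus (i) implies (ii), which implies (iii). We have already observed that (i) implies (iv). Conversely, (iii) implies (i) by Theorem \ref{main}, and (iv) implies (i) by Proposition \ref{kernel}.
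\end{proof}

\section{Counterexamples with strongly convex Bregman functions}

Any smooth $h$ with $\Hess h\ge I$ is a Bregman function, since $D_h\ge\frac12\dd^2$. We show that such a function can still drive the iterates to infinity.

On the Poincar\'e plane $\IH=\{(t_1,t_2):t_2>0\}$, we use the global coordinates $s:=\frac12\log(t_1^2+t_2^2)$ and $w:=t_1/t_2$. The metric is $(1+w^2)\dd s^2+(1+w^2)^{-1}\dd w^2$, and the Hessian of a function $g$ has the entries
\begin{equation}\label{hess}
H_{ss}=g_{ss}+w(1+w^2)g_w,\qquad H_{sw}=g_{sw}-\frac{w\,g_s}{1+w^2},\qquad H_{ww}=g_{ww}+\frac{w\,g_w}{1+w^2}.
\end{equation}
On $\IH\times\IR$, with third coordinate $y$, the remaining entries are ordinary second derivatives. Translations in $s$ and $y$ are isometries, so Lemma \ref{step} holds with a single $\varepsilon_0$ on $\{|w|\le1\}$. Let $r$ be the distance in $\IH$ to the point $s=w=0$, so that $\cosh r=\sqrt{1+w^2}\cosh s$. For $s\ge1$ and $|w|\le1$, we have $r=s+O(1)$, and each partial derivative of $r^2$ is $O(s)$.

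\begin{lemma}\label{aw}
If $a:\IR\to(0,\infty)$ is smooth and convex with $|a'|\le a$, then $a(s)w^2$ is convex on $\IH$.
\end{lemma}

\begin{proof}
By \eqref{hess}, $H_{ss}\ge2aw^2$, $H_{ww}\ge2a$ and $|H_{sw}|\le2a|w|$.
\end{proof}

\begin{example}\label{ex}{\rm
For a small $\delta>0$, consider the real analytic functions on $\IH$ given by
$$f:=e^{-s}w^2\quad\mbox{and}\quad h:=e^{s/3}\big((w-\delta)^2+5\delta^2\big)+\tfrac12r^2 .$$
By Lemma \ref{aw}, $f$ is convex, and its minimizers form the geodesic $\{w=0\}$. We claim that $\Hess h\ge I$ and that, under \eqref{par} and for large $s_1$, each sequence \eqref{alg} starting in $\mathcal R:=\{s\ge s_1,\ 0.52\,\delta\le w\le\delta\}$ stays in $\mathcal R$, is unbounded and satisfies $f(x^k)\asymp\sigma_k^{-3/4}$ as $k\to\infty$.

Put $z:=w(w-\delta)\ge-\delta^2/4$. By \eqref{hess}, the Hessian of $h-\frac12r^2$ is $e^{s/3}\left(\begin{smallmatrix}A&B\\B&C\end{smallmatrix}\right)$, where
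$$A=\frac{19w^2-20\delta w+6\delta^2}9+2zw^2,\quad B=\frac{w-\delta}3\Big(2-\frac z{1+w^2}\Big)-\frac{5\delta^2w}{3(1+w^2)},\quad C=2+\frac{2z}{1+w^2}.$$
Since $-\delta^2/4\le z/(1+w^2)\le2$, we get, uniformly in $w\in\IR$,
$$AC-B^2\ge\tfrac29\big(w^2+4(2w-\delta)^2\big)-O(\delta^2)(w^2+\delta^2)>0 .$$
Thus $\Hess h\ge I$. Let $H$ be the matrix of $\Hess h$, and write $w=\delta\xi$. On $\mathcal R$, as $s\to\infty$,
$$-H^{-1}\partial f=\frac{e^{-4s/3}}{AC-B^2}\big[(Cw^2+2Bw,\ -Bw^2-2Aw)+o(1)\big],$$
and
$$Cw^2+2Bw=\tfrac23\delta^2\xi(5\xi-2)+O(\delta^4),\qquad-Bw^2-2Aw=-\tfrac29\delta^3\xi(2\xi-1)(11\xi-6)+O(\delta^5).$$
For small $\delta$, the first expression is positive on $\mathcal R$, while the second is positive at $\xi=0.52$ and negative at $\xi=1$. At $x\in\mathcal R$, divide $h$ and $\tau f$ by the constant $e^{s(x)/3}$ and apply Lemma \ref{step} with $\varepsilon=e^{-s(x)/10}$. For large $s_1$, the steps are uniformly short and point inwards near the two edges of $\mathcal R$, and $\Delta s\asymp\tau e^{-4s/3}$. Hence $\mathcal R$ is invariant and $e^{4s(x^k)/3}\asymp\sigma_k$. The claim follows.}
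\end{example}

With one more variable, the algorithm need not minimize $f$ at all. Recall that $\IH\times\IR$ is, up to a constant factor in the metric, the manifold of positive definite real $2\times2$ matrices with its affine-invariant metric. Such a factor does not change $D_h$.

\begin{theorem}\label{stall}
On $M=\IH\times\IR$, there exist a smooth function $h$ with $\Hess h\ge I$, a smooth convex function $f$ attaining its minimum $0$, and a set $\mathcal R$ with nonempty interior with the following property. For any $x^0\in\mathcal R$ and any parameters satisfying \eqref{par}, the sequence \eqref{alg} is uniquely determined and $f(x^k)\to2$.
\end{theorem}

\begin{proof}
Fix the constants
$$q:=100,\qquad\ell:=q-\tfrac54,\qquad m:=q(q-1),\qquad\Lambda:=72m,\qquad\vartheta:=\Lambda/20 .$$
Put $\langle s\rangle:=5+\chi(s-5)$, which equals $s$ for $s\ge6$. By Lemma \ref{aw}, $\langle s\rangle^jw^2$ is convex for $1\le j\le5$. Hence
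$$f:=2mq\vartheta\,\langle s\rangle^{13/4}w^2+\chi(2-y)$$
is smooth, convex and nonnegative, and it vanishes where $w=0$ and $y\ge3$. For $s>0$, introduce the scaled variables and the frame
$$\xi:=s^2w,\quad\omega:=1+s^{1/4}y,\quad\eta:=s^{-3/4}\omega;\qquad X_0:=s\partial_s,\quad X_1:=s^{-2}\partial_w,\quad X_2:=s^{1/2}\partial_y .$$
All asymptotic estimates below refer to $s\to\infty$.

\emph{Step 1: a convex function on a tube.} On $\Omega:=\{s\ge s_0,\ |\xi|\le2,\ |\eta|\le\frac14\}$, define
$$h_1:=s^q(1+\eta^2)+\frac{s^{q-3/2}}{\Lambda(q-\frac32)(q-\frac52)}+s^{q-2}\Psi,\qquad\Psi:=2m(1-\xi)^2+\Lambda\xi^2\eta^2 .$$
Let $P:=\frac14s^{-3/4}-(q-1)\eta$. Direct differentiation of $G:=s^q\eta^2=s^{q-1}(y+s^{-1/4})^2$ gives
$$s^2G_{ss}=s^q\big(2P^2-m\eta^2+\tfrac58s^{-3/4}\eta\big),\qquad s^{3/2}G_{sy}=-2Ps^q,\qquad sG_{yy}=2s^q .$$
Also $s^2w\,\partial_wh_1=s^q\xi\Psi_\xi=s^q(-4m\xi(1-\xi)+2\Lambda\xi^2\eta^2)$. Using \eqref{hess}, we find that the entries $H_{ij}:=\Hess h_1(X_i,X_j)$ satisfy, uniformly on $\Omega$,
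\begin{equation}\label{ent}
\begin{array}{ll}
H_{00}=s^q[S+2P^2+O(s^{-2})],&H_{01}=s^{q-2}[4m(2\xi-q(1-\xi))+O(|\eta|+s^{-2})],\\[2pt]
H_{02}=s^q[-2P+O(s^{-2})],&H_{11}=s^{q-2}[4m+2\Lambda\eta^2+O(s^{-2})],\\[2pt]
H_{22}=s^q[2+O(s^{-2})],&H_{12}=s^{q-2}\,O(|\eta|+s^{-2}),
\end{array}
\end{equation}
where
$$S:=m(2\xi-1)^2+(2\Lambda\xi^2-m)\eta^2+\tfrac58s^{-3/4}\eta+\Lambda^{-1}s^{-3/2}.$$
If $|\xi|\ge\frac14$, then $2\Lambda\xi^2-m\ge\Lambda/9$, and completing the square gives $S\ge\frac{31}{256}\Lambda^{-1}s^{-3/2}$. If $|\xi|\le\frac14$, then $S\ge\frac m4-\frac m{16}-o(1)$. Gaussian elimination in \eqref{ent}, in the order $1,2,0$, has bounded multipliers, and its pivots are $H_{11}$, $s^q[2+O(s^{-2})]$ and $s^q[S+O(s^{-2})]$. Thus, for large $s_0$ and some $c>0$,
\begin{equation}\label{pd}
(H_{ij})\ge c\,s^{q-2}I\quad\mbox{on }\Omega .
\end{equation}

\emph{Step 2: extension to $M$.} The function $V:=\sqrt{1+r^2}+\langle s\rangle^5w^2+64y^2$ is smooth, positive and convex on $M$. On $\Omega$, we have $V=s(1+\xi^2+64\eta^2+o(1))$ and, for large $s_0$, $s^q\le h_1\le2s^q$. Fix $s_0$ so large that also $V\ge4s$ on the faces $|\xi|=2$ and $|\eta|=\frac14$. Then choose $C_0\ge0$ so that $h_0:=(V/3)^q+C_0$ exceeds $h_1+1$ on the compact face $s=s_0$. It follows that $h_0>h_1+1$ on the whole boundary of $\Omega$. Set
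$$h_2:=h_0+\chi(h_1-h_0)\ \mbox{ on }\Omega,\qquad h_2:=h_0\ \mbox{ outside }\Omega .$$
This function is smooth. It is convex, since $\Hess h_2\ge(1-\chi')\Hess h_0+\chi'\Hess h_1$ on $\Omega$. Therefore $h:=h_2+\frac12(r^2+y^2)$ satisfies $\Hess h\ge I$.

If $|\xi|\le1$, $|\eta|\le\frac1{16}$ and $s$ is large, then $V\le\frac52s$, so $h_0<h_1-1$ and $h=h_1+\frac12(r^2+y^2)$. The last term contributes $O(s^3)$ to each $H_{ij}$. Hence \eqref{ent} and \eqref{pd} hold for $h$ on this set.

\emph{Step 3: one iteration.} Put $Z:=\omega\,(2-2\xi)^{-\ell/q}$ and, for a large $s_1$, let
$$\mathcal R:=\{s\ge s_1,\ \tfrac12\le\xi\le\tfrac34,\ \omega\ge0,\ Z\le\Lambda^{-1}\}.$$
On $\mathcal R$, we have $0\le\omega\le\Lambda^{-1}$, $P=s^{-3/4}(\frac14-(q-1)\omega)$, and
$$\hat S:=s^{3/2}S=ms^{3/2}(2\xi-1)^2+(2\Lambda\xi^2-m)\omega^2+\tfrac58\omega+\Lambda^{-1}\ge\Lambda^{-1}.$$
Moreover, $X_0f=O(s^{-3/4})$, $X_1f=4mq\vartheta\xi s^{-3/4}$ and $X_2f=-s^{1/2}$. Write
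$$v:=-(\Hess h)^{-1}\grad f=s^{-\ell}(a_0X_0+a_1X_1+a_2X_2),\qquad a:=(a_0,a_1,a_2).$$
By \eqref{ent}, the equations $\Hess h(X_i,v)=-X_if$ read
\begin{align*}
(S+2P^2)a_0-2Pa_2&=O(s^{-2})(1+|a|),\\
(2\xi-q(1-\xi))a_0+a_1&=-q\vartheta\xi+o(1)|a|,\\
-2Pa_0+2a_2&=s^{-3/4}+O(s^{-2})|a| .
\end{align*}
Adding $P$ times the third equation to the first gives $\hat Sa_0=\frac14-(q-1)\omega+O(s^{-1/2})(1+|a|)$. Together with the other two equations, this shows that $a$ is bounded and
\begin{equation}\label{a0}
a_0=\big(\tfrac14-(q-1)\omega+o(1)\big)\big/\hat S\ \ge\ c\,s^{-3/2}.
\end{equation}

At $x\in\mathcal R$, divide $h$ and $\tau f$ by the constant $s(x)^q$, and take $\varepsilon=s(x)^{-10}$. On the $\varepsilon$-ball about $x$, the derivatives required in Lemma \ref{step} are $O(s^6)$ and $O(s^{4-q})$, respectively. By \eqref{pd}, the normalized Hessian in the coordinates $(s,w,y)$ is at least $c\,s^{-4}I$. So Lemma \ref{step} applies. Since $|\partial f|=O(s^{5/4})$, the next iterate is unique and equals $x+\tau v+O(\tau s^{-\ell-10})$.

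We have $v\xi=s^{-\ell}(2\xi a_0+a_1)$ and $v\omega=s^{-\ell}(\frac14(\omega-1)a_0+s^{3/4}a_2)$. The first and second partial derivatives of $\xi$ and $\omega$ are $O(s^2)$. Taylor's formula therefore gives
\begin{equation}\label{dyn}
\begin{aligned}
\Delta s&=\tau s^{1-\ell}\,[a_0+O(s^{-11})],\\
\Delta\xi&=\tau s^{-\ell}\,[q(1-\xi)a_0-q\vartheta\xi+o(1)],\\
\Delta\omega&=\tau s^{-\ell}\,[\tfrac12-\ell\omega a_0+o(1)].
\end{aligned}
\end{equation}

\emph{Step 4: invariance of $\mathcal R$.} By \eqref{a0}, $\Delta s>0$. The increments of $\xi$, $\omega$ and $Z$ are $O(s^{-\ell})$. It therefore suffices to examine each of the other four inequalities defining $\mathcal R$ at points where it holds with a margin of at most $1/s$.

If $\xi\le\frac12+\frac1s$, then $\hat S\le\frac{17}8\Lambda^{-1}+o(1)$. Hence $a_0\ge\Lambda/15>\vartheta$ and $\Delta\xi>0$.

If $\xi\ge\frac34-\frac1s$, then $a_0=o(1)$ and $\Delta\xi<0$.

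If $\omega\le\frac1s$, then $\Delta\omega>0$.

If $Z\ge\Lambda^{-1}-\frac1s$, then $\omega\ge(2\Lambda)^{-1}$, because $2^{-\ell/q}>\frac12$. The terms containing $a_0$ cancel in $\Delta\log Z$, and we obtain
$$\Delta\log Z=\tau s^{-\ell}\Big[\frac1{2\omega}-\frac{\ell\vartheta\xi}{1-\xi}+o(1)\Big]\le\tau s^{-\ell}\Big[\Lambda-\frac{\ell\Lambda}{20}+o(1)\Big]<0 .$$

Thus $\mathcal R$ is invariant for large $s_1$. By \eqref{a0}, \eqref{dyn} and $\sigma_k\to\infty$, we have $s(x^k)\to\infty$. On $\mathcal R$,
$$f=2+(1-\omega)s^{-1/4}+2mq\vartheta\,\xi^2s^{-3/4},$$
and so $f(x^k)\to2$.
\end{proof}

We do not know whether the values can converge to a non-optimal limit on $\IH$ itself.

\section{Convergence properties for nondegenerate Bregman functions}

We now turn to Problem 3. In the absence of a three-point inequality, we estimate the length of the sequence directly. The mean width argument in the next lemma goes back to Manselli and Pucci \cite{MP}. It was applied to proximal sequences in \cite{DDDL}, and to curves satisfying an inequality of the type \eqref{lam} in \cite{DDD}. Here an induction reduces an approximate angle condition to that inequality.

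\begin{lemma}\label{len}
There exist $L\ge1$ and $\delta\in(0,\frac12)$, depending only on $n$, such that if $z_0,\dots,z_m\in\IR^n$ satisfy
\begin{equation}\label{ang}
\langle z_k-z_{k-1},z_j-z_k\rangle\ge-\delta\,|z_k-z_{k-1}|\,|z_j-z_k|\quad\mbox{for all }1\le k\le j\le m,
\end{equation}
then $\sum_{k=1}^m|z_k-z_{k-1}|\le L|z_m-z_0|$.
\end{lemma}

\begin{proof}
Put $\varepsilon:=\frac1{2(n+1)}$. Let $\alpha>0$ be the normalized measure of a cap of Euclidean radius $\sqrt\varepsilon/2$ in the unit sphere. Set $L:=8/(\alpha\sqrt\varepsilon)$ and $\delta:=\varepsilon/(4L)$. Write $l(i,k)$ for the length of the polygon $z_i,\dots,z_k$.

For $a:=z_k-z_{k-1}$ and $b:=z_j-z_k$, condition \eqref{ang} gives $|a+b|^2\ge(1-\delta)(|a|^2+|b|^2)$ and $\langle a+b,b\rangle\ge|b|^2-\delta|a||b|$. Hence
\begin{equation}\label{ab}
\max\{|a|,|b|\}\le2|a+b|\quad\mbox{and}\quad|b|\le|a+b|+\delta|a| .
\end{equation}
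We argue by induction on $m$, the case $m\le1$ being trivial. For $i<k$, the induction hypothesis and \eqref{ab} give
$$l(i,k)\le|z_{i+1}-z_i|+L|z_k-z_{i+1}|\le4L|z_k-z_i| .$$
Summing the second inequality in \eqref{ab}, we get
\begin{equation}\label{lam}
|z_j-z_k|\le|z_j-z_i|+\delta\,l(i,k)\le|z_j-z_i|+\varepsilon|z_k-z_i|\quad\mbox{for }i\le k\le j .
\end{equation}
By the Cauchy--Schwarz inequality, it follows that $\langle z_k-z_i,z_j-z_i\rangle\ge-\varepsilon|z_k-z_i||z_j-z_i|$.

Fix $i$ with $z_{i+1}\ne z_i$. By \eqref{ab}, $|z_j-z_i|\ge\frac12|z_{i+1}-z_i|$ for all $j>i$. The unit vectors $e_j:=(z_i-z_j)/|z_i-z_j|$, $j>i$, have pairwise inner products at least $-\varepsilon$. By Carath\'eodory's theorem, the point $c$ of least norm in their convex hull satisfies $|c|^2\ge\frac1{n+1}-\varepsilon=\varepsilon$. Also $\langle c,e_j\rangle\ge|c|^2$ for all $j>i$. Thus every unit vector $\theta$ within distance $\sqrt\varepsilon/2$ of $c/|c|$ satisfies
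$$\langle\theta,z_i-z_j\rangle\ge\tfrac14\sqrt\varepsilon\,|z_{i+1}-z_i|\quad\mbox{for all }j>i .$$
Let $W_i$ be the average of $\max_{j\ge i}\langle\theta,z_j-z_m\rangle$ over the unit sphere. We conclude that $W_i-W_{i+1}\ge\frac2L|z_{i+1}-z_i|$ for each $i<m$. Finally, $W_m=0$, and the first inequality in \eqref{lam} gives $W_0\le|z_m-z_0|+\delta\,l(0,m)\le2|z_m-z_0|$. Summation over $i$ completes the induction.
\end{proof}

\begin{theorem}\label{pos}
Let $h$ be a Bregman function on a Hadamard manifold $M$, and let $f:M\to\IR\cup\{+\infty\}$ be proper, lower semicontinuous and quasi-convex. Let $\{x^k\}$ satisfy \eqref{alg} with arbitrary $\lambda_k>0$. Suppose that it has a cluster point $\bar x$ such that $h$ is $C^2$ near $\bar x$ and $\Hess h(\bar x)$ is positive definite. Then the following assertions hold.

{\rm(i)} $\sum_k\dd(x^k,x^{k-1})<\infty$, and so $x^k\to\bar x$.

{\rm(ii)} If $\liminf\lambda_k=0$, then $\bar x$ minimizes $f$.

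{\rm(iii)} If $f$ is convex and $\sigma_k\to\infty$, then $\bar x$ minimizes $f$ and $f(x^k)-\min f=o(1/\sigma_k)$.
\end{theorem}

\begin{proof}
Write $D_k:=D_h(\cdot,x^{k-1})$. The values $f(x^k)$, $k\ge1$, are finite and nonincreasing, so $f(\bar x)\le f(x^k)$. If $f(z)\le f(x^k)$, then $f\le f(x^k)$ on the geodesic from $x^k$ to $z$, and hence $D_k\ge D_k(x^k)$ on it. Consequently,
\begin{equation}\label{opt}
D_k(x^k)\le D_k(z)\quad\mbox{and}\quad\langle\grad D_k(x^k),\exp_{x^k}^{-1}z\rangle\ge0
\end{equation}
for $z=\bar x$ and for $z=x^j$ with $j\ge k$.

Choose a chart centered at $\bar x$ in which $\Hess h(\bar x)$ is the identity matrix. The second partial derivatives of $D_h(x,y)$ in $x$ are jointly continuous near $(\bar x,\bar x)$. Thus, as $x,y,z\to\bar x$,
\begin{equation}\label{loc}
\partial_xD_h(x,y)=x-y+o(|x-y|)\quad\mbox{and}\quad\exp_x^{-1}z=z-x+o(|z-x|).
\end{equation}
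Take a closed coordinate ball $U$ about $\bar x$ on which both relative errors are at most $\delta/3$. If $x^i,\dots,x^j\in U$, then \eqref{opt} shows that the points $x^i,\dots,x^j,\bar x$ satisfy \eqref{ang}. Lemma \ref{len} yields
\begin{equation}\label{trap}
\sum_{k=i+1}^j|x^k-x^{k-1}|+|x^j|\le L|x^i| .
\end{equation}

As $y\to\bar x$, we have $D_h(\bar x,y)\to0$, while the minimum of $D_h(\cdot,y)$ on the boundary of $U$ tends to a positive number. By monotonicity along rays and the first inequality in \eqref{opt}, there is $\rho>0$ such that $|x^{k-1}|\le\rho$ implies $x^k\in U$. Choose $i$ with $x^i\in U$ and $|x^i|\le\rho/L$. By \eqref{trap} and induction, all later iterates lie in $U$, and \eqref{trap} holds for every $j\ge i$. This proves (i).

For any $z\in M$, one has $f(\bar x)\le f(x^k)\le f(z)+\lambda_kD_k(z)$, and $D_k(z)$ is bounded by (i). This gives (ii).

Finally, suppose that $f$ is convex, and fix $z$ with $f(z)<\infty$. Comparing $x^k$ with nearby points of the geodesic from $x^k$ to $z$ and using \eqref{loc}, we get, for large $k$,
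$$\lambda_k^{-1}\big(f(x^k)-f(z)\big)\le\langle\grad D_k(x^k),\exp_{x^k}^{-1}z\rangle\le C_z\,\dd(x^k,x^{k-1}).$$
The right-hand side is summable and $\sigma_k\to\infty$, so $f(\bar x)\le\lim f(x^k)\le f(z)$. Hence $\bar x$ is a minimizer. With $z=\bar x$, the numbers $b_k:=f(x^k)-\min f$ decrease to $0$ and satisfy $\sum b_k/\lambda_k<\infty$. Since $\sigma_kb_k\le\sigma_jb_k+\sum_{i>j}b_i/\lambda_i$ for $j\le k$, letting $k\to\infty$ and then $j\to\infty$ proves (iii).
\end{proof}

Combining Theorem \ref{pos} with the counterexamples, we obtain the following corrected form of the convergence theorem.

\begin{corollary}\label{cor}
Let $M$ be a Hadamard manifold, let $h$ be a $C^2$ Bregman function, and let $f$ be a proper, lower semicontinuous convex function attaining its minimum. Suppose that $\sigma_k\to\infty$, that $\Hess h$ is positive definite, and that the set of minimizers of $f$ is bounded. Then every sequence \eqref{alg} has finite length and satisfies {\bf(a)} and {\bf(b)}. Neither the positive definiteness nor the boundedness can be omitted.
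\end{corollary}

\begin{proof}
An unbounded sub-level set of $f$ would contain a ray issuing from a minimizer. Being convex and bounded above on this ray, $f$ would be constant on it, contrary to the boundedness assumption. Hence $\{x^k\}$ is bounded and Theorem \ref{pos} applies. The last assertion follows from Theorems \ref{main} and \ref{stall}.
\end{proof}

\end{document}
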